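# Constrained Anderson Acceleration: the Constrained Chebyshev Problem up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Anderson acceleration (CAA) combines $k+1$ iterates of a contraction using weights of $\ell_1$ norm at most $C$. Its worst-case local factor is the value of a constrained Chebyshev problem. Barré, Taylor and d'Aspremont solved this problem for $C$ in two narrow intervals and bounded it from above elsewhere. We determine its value for all $k$ and $C$, up to constant factors in the value and in $C$. The formula involves two elliptic integrals, and the constants stay bounded as the contraction factor $\rho$ tends to $1$. For every fixed $C>1$, we show that the factor per iteration tends to $\exp\big(-\frac{\pi(1-\rho)}{2\,\mathrm{AGM}(1,\rho)}\big)$ as $k$ grows, where AGM is the arithmetic-geometric mean. The earlier bound gives only $\rho$ in this limit.

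**Key words.** Anderson acceleration, Chebyshev polynomials, potential theory, worst-case analysis

**AMS subject classifications.** 65B05, 41A29, 31A15, 90C25

## 1. Introduction

Let $F:\mathbb R^d\to\mathbb R^d$ be a contraction whose fixed point we seek. Anderson acceleration [1] computes a few iterates $x_{i+1}=F(x_i)$ and returns an affine combination of them with a small residual. Large weights amplify the nonlinearity of $F$, so convergence guarantees usually require a bound on the weights. This paper determines how much acceleration a given bound allows.

### 1.1. Preliminaries

**Notations.** Let $\mathbb R_k[X]$ be the real polynomials of degree at most $k$. We write $\|p\|_1,\|p\|_2$ for the norms of the coefficient vector of $p$, and $\|p\|_E$ for the maximum of $|p|$ on $E=[0,\rho]$. The unit circle is $\mathbb T$.

Fix any $\rho_0\in(0,1)$, let $\rho\in[\rho_0,1)$, and set $\delta=\frac{1-\rho}{1+\rho}$. Unless stated otherwise, **the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\rho_0$.**

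We work under either assumption of [2].

**Assumption 1.1.** *$F$ is $\rho$-Lipschitz and $F=G+\xi$, with $G$ symmetric, $0\preceq G\preceq\rho I$, and $\xi$ $\alpha$-Lipschitz.*

**Assumption 1.2.** *$F$ is $\rho$-Lipschitz, and its Jacobian is symmetric, positive semidefinite and $\eta$-Lipschitz.*

**Algorithm 1.1 (CAA).** Given $x_0$, $k\ge1$ and $C\ge1$:

1. Compute $x_{i+1}=F(x_i)$ for $0\le i\le k$.
2. Minimize $\|\sum_{i=0}^kp_i(x_{i+1}-x_i)\|$ subject to $\sum p_i=1$ and $\sum|p_i|\le C$.
3. Return $x_e=\sum_{i=0}^kp_ix_i$.

The analysis of this method leads to the problem
$$\tilde\rho(C)=\min\{\|p\|_E:\ p\in\mathbb R_k[X],\ p(1)=1,\ \|p\|_1\le C\}.\tag{Cstr-Cheb}$$

### 1.2. Related work

Toth and Kelley [13] proved local convergence of Anderson acceleration with bounded weights. Scieur, d'Aspremont and Bach [11] reduced a regularized variant to a regularized Chebyshev problem.

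The closest work is that of Barré, Taylor and d'Aspremont [2], who introduced (Cstr-Cheb). They solve it for $C\le\frac{2+\rho^k}{2-\rho^k}$ [2, Lemma 3.7], and in a short interval below the norm $C_*$ of the unconstrained solution [2, Theorem 3.9]. On the exponentially long range in between, they give a piecewise linear upper bound [2, Proposition 3.13], with no matching lower bound.

For the sliding-window method, improved asymptotic factors are proved in [6, 8]. In particular, Lerman and Zhang [8] obtain local rates for nonlinear maps under any fixed weight bound larger than $1$. Their results concern a different algorithm and do not evaluate (Cstr-Cheb).

Our tools come from approximation theory. Weighted extremal functions are treated in [10]. Prokhorov, Saff and Yattselev [9] use an equilibrium problem to find $k$-th root asymptotics for ratios of polynomial norms on two sets, and our function $V$ below is of that kind. Markov inequalities under coefficient constraints are studied in [4].

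Placing zeros at barycentres of cells of equal mass is a technique of Totik [14]. Beckermann and Helart [3] refined it to show that certain weighted Bernstein–Walsh inequalities are sharp up to a universal constant. The use of multivalued functions with single-valued modulus goes back to Widom [15]. What we add is an explicit extremal function for (Cstr-Cheb), estimates that are uniform in all parameters, and a sharp treatment of the $\ell_1$ norm in both directions.

### 1.3. Contributions

(i) We give matching upper and lower bounds on $\tilde\rho(C)$ for all $k$ and $C$ (Theorem 3.3). The constants lie outside the exponent.

(ii) For each fixed $C>1$, we find the exact exponential rate in $k$, with an error term of order $(k(1-\rho))^{1/3}$ (Theorem 3.10). This improves the bound of [2] by a factor exponential in $k$.

(iii) We deduce guarantees for CAA whose leading term is optimal up to these constants (Section 4).

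## 2. Constrained Anderson Acceleration

The following result links the algorithm to (Cstr-Cheb).

**Proposition 2.1** ([2, Proposition 2.2]). *Under Assumption 1.1,*
$$\|F(x_e)-x_e\|\le(\tilde\rho(C)+3C\alpha k)\,\|F(x_0)-x_0\|.$$
*Under Assumption 1.2, the same holds with $\alpha=kC\eta\|F(x_0)-x_0\|$.*

The term $\tilde\rho(C)$ is attained on linear problems, as in the classical result for conjugate gradients [7].

**Proposition 2.2.** *There are a diagonal $G$ with $0\preceq G\preceq\rho I$ and a point $x_0\ne0$ such that, for $F=G$, we have $\|F(x_e)-x_e\|=\tilde\rho(C)\|F(x_0)-x_0\|$.*

*Proof.* By the minimax theorem, $\tilde\rho(C)^2=\max_\pi\min_p\int p^2d\pi$, where $p$ is feasible and $\pi$ is a probability measure on $E$. Only finitely many moments of $\pi$ matter, so some maximizer has finitely many atoms $\lambda_i$, with masses $\pi_i$. Take $G=\operatorname{diag}(\lambda_i)$ and $(G-I)x_0=(\sqrt{\pi_i})_i$. For any weights $p$, the objective in step 2 and the norm of the extrapolated residual both equal $(\int p^2d\pi)^{1/2}$. ∎

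## 3. Constrained Chebyshev Problem

Set
$$r_*=\operatorname{arccosh}\tfrac{2-\rho}{\rho},\qquad m_*=\operatorname{arccosh}\tfrac{2+\rho}{\rho},\qquad c_*=m_*-r_*.$$
Without the $\ell_1$ constraint, the solution is the Chebyshev polynomial of $E$ normalized at $1$. Its coefficients alternate in sign, so its value and its $\ell_1$ norm are
$$\rho_*=\frac1{\cosh kr_*}\in[e^{-kr_*},2e^{-kr_*}],\qquad C_*=\frac{\cosh km_*}{\cosh kr_*}\le e^{kc_*}.\tag{3.1}$$

### 3.1. Rate Function and Main Result

**Definition 3.1.** *For $a>0$, let*
$$\sigma=\frac{\delta}{\sqrt{\delta^2+a^2}},\qquad\tau=\frac1{\sqrt{1+a^2}},\qquad\gamma=\sqrt{\frac{\sigma+\tau}{2\tau}},\qquad u(w)=\frac w{\sqrt{w^2+a^2}},$$
$$\psi(w)=\frac{2\gamma\tau\sqrt{\delta^2+a^2}}{\sqrt{|(\delta^2-w^2)(1-w^2)|}}\sqrt{\frac{u(w)+\sigma}{u(w)+\tau}}.$$
*We define*
$$r(a)=\int_0^\delta\psi(w)\,dw,\qquad m(a)=\int_1^\infty\psi(w)\,dw,\qquad c(a)=m(a)-r(a).$$

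Here $0<\sigma<\tau<1$ and $2^{-1/2}<\gamma<1$. Both integrals are elliptic in the variable $u$. We often omit the argument $a$.

With $K(\delta)=\int_0^1[(1-x^2)(1-\delta^2x^2)]^{-1/2}dx$, we also set
$$r_0=2\delta K(\delta)=\frac{\pi(1-\rho)}{2\,\mathrm{AGM}(1,\rho)},$$
where the second equality is Gauss's formula for $K$.

**Lemma 3.2.** *As $a$ runs through $(0,\infty)$, the point $(c(a),r(a))$ moves from $(0,r_0)$ to $(c_*,r_*)$ along the graph of an increasing concave function $\Phi$. Moreover:*

*(i) $c\asymp a(\tau-\sigma)$.*

*(ii) If $a\ge\delta$, then $r\asymp\sqrt{\delta c}\lesssim c$.*

*(iii) If $a\le\delta$, then $c\asymp a^3/\delta^2$, $r\asymp\delta$, $r-r_0\asymp a^2/\delta$, and*
$$r-\Phi(x)\ge\frac\delta a(c-x)\qquad\text{for }0\le x\le c.$$

*Proof.* See Appendix A. ∎

We put $\Phi(0)=r_0$, and $\Phi(x)=r_*$ for $x\ge c_*$.

**Theorem 3.3.** *There is $B>1$, depending only on $\rho_0$, such that for all $\rho\in[\rho_0,1)$, $k\ge1$, $C\ge1$ and $t\ge0$,*
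$$C\ge B\sqrt{1+t}\,e^t\quad\Longrightarrow\quad\tilde\rho(C)\le B\,e^{-k\Phi(t/k)},\tag{3.2}$$
$$C\le B^{-1}\sqrt{1+t}\,e^t\quad\Longrightarrow\quad\tilde\rho(C)\ge B^{-1}e^{-k\Phi(t/k)}.\tag{3.3}$$

We prove (3.3) in Subsection 3.3 and (3.2) in Subsection 3.4.

**Corollary 3.4.** *Fix $\rho$ and $x\in(0,c_*)$. For large $k$, with constants depending on $\rho$ and $x$,*
$$\tilde\rho(e^{kx})\asymp\exp\Big(-k\,\Phi\Big(x-\frac{\log k}{2k}\Big)\Big).$$

*Proof.* Take $t=kx-\frac12\log k\pm M$ with $M$ a large constant, and use that $\Phi$ is Lipschitz near $x$. ∎

### 3.2. An Extremal Function

A feasible polynomial is bounded by $C$ on $\mathbb T$. We construct a majorant for which this bound is active on the arc
$$\Gamma=\{e^{i\theta}:|\tan(\theta/2)|\ge a\}.$$
Let $\Omega=\widehat{\mathbb C}\setminus(E\cup\Gamma)$ and $J=(-\infty,-1]\cup[1,\infty)$. We use the coordinates
$$w=\frac{1-z}{1+z},\qquad u=\frac{w}{\sqrt{w^2+a^2}},$$
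with the principal square root.

Writing $w=a\sinh\zeta$ and $u=\tanh\zeta$, with $|\operatorname{Im}\zeta|<\pi/2$, shows that $z\mapsto u$ maps $\Omega$ conformally onto $D=\mathbb C\setminus([\sigma,\tau]\cup J)$. The points $1,\rho,0,\infty$ go to $0,\sigma,\tau,-\tau$. The inner side of $\Gamma$ goes to $u\ge1$ and the outer side to $u\le-1$. Direct computation gives
$$\sigma^2-u^2=\frac{a^2(\delta^2-w^2)}{(\delta^2+a^2)(w^2+a^2)},\qquad\tau^2-u^2=\frac{a^2\tau^2(1-w^2)}{w^2+a^2},\qquad\tau-\sigma\asymp\tau(1-\sigma^2).\tag{3.4}$$
The last relation follows from $\tau^2-\sigma^2=\tau^2(1-\sigma^2)(1-\delta^2)$.

Define
$$H=\gamma\sqrt{\frac{\tau-u}{\sigma-u}}\quad(\operatorname{Re}H>0),\qquad V(z)=\operatorname{Re}\int_\rho^zH\,\frac{dz}z.$$
We call a finite measure $\nu$ with positive density on an interval $Y$ *regular* if it has a finite first moment, $|Y|\gtrsim1$, and
$$\Big(\frac{|U|}{|U'|}\Big)^{3/2}\lesssim\frac{\nu(U)}{\nu(U')}\lesssim\Big(\frac{|U|}{|U'|}\Big)^{1/2}\tag{3.5}$$
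for all intervals $U\subset U'\subset Y$ with $|U'|\le2$.

**Lemma 3.5.** *The function $V$ is continuous and subharmonic on $\mathbb C$. It is harmonic off $E\cup\Gamma$, and $V-\log|z|$ is harmonic at $\infty$. It satisfies*
$$V|_E=0,\qquad V|_\Gamma=m,\qquad V|_{\mathbb T}\le m,\qquad V(1)=r.$$
*There are regular measures $\nu_1$ on $(\log\delta,0)$ and $\nu_2$ on $(\log a^2,\infty)$, whose masses satisfy $|\nu_1|+2|\nu_2|=1$, such that*
$$V=r-\log|1+w|+\int\log|1-we^{-y}|\,d\nu_1(y)+\int\log|1+w^2e^{-y}|\,d\nu_2(y).\tag{3.6}$$

*Proof.* See Appendix A. ∎

### 3.3. Lower Bounds

The maximum principle gives a first bound, with no unspecified constant.

**Proposition 3.6.** *For all $C\ge1$, we have $\tilde\rho(C)\ge\exp\big(-k\Phi(k^{-1}\log C)\big)$.*

*Proof.* By (3.1), the monotonicity of $\tilde\rho$ and the continuity of $\Phi$, we may assume $C=e^{kc(a)}$ for some $a>0$. Suppose that $p$ is feasible and $\|p\|_E<e^{-kr}$. Then $\log|p|-k(V-r)$ is subharmonic in $\Omega$, negative on $E$ and nonpositive on $\Gamma$. It is therefore negative at $1$, which contradicts $p(1)=1$. ∎

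A nearly extremal polynomial also has a prescribed phase on $\Gamma$, which spreads its coefficients over many degrees. This is the source of the factor $\sqrt{1+t}$ in Theorem 3.3.

**Proposition 3.7.** *For all $a>0$ and all $p\in\mathbb R_k[X]$ with $p(1)=1$,*
$$e^{-kr}\lesssim\|p\|_E+\frac{e^{-km}\|p\|_1}{\sqrt{1+kc}}.$$

*Proof.* See Appendix C. ∎

*Proof of (3.3).* The statement is empty for $t=0$, and it follows from (3.1) for $t\ge kc_*$. Otherwise choose $a$ with $kc=t$. For feasible $p$, the last term in Proposition 3.7 is at most $e^{-kr}/B$. It is absorbed by the left side when $B$ is large. ∎

### 3.4. Upper Bounds for all Values of $C$

We first approximate $e^{nV}$ by a polynomial, losing only a constant factor.

**Proposition 3.8.** *For every $a>0$ and every integer $n\ge0$, there is $P_n\in\mathbb R_n[X]$ with $P_n(1)=1$ and $|P_n|\lesssim e^{n(V-r)}$ on $\mathbb C$. In particular, $\|P_n\|_E\lesssim e^{-nr}$, and $|P_n|\lesssim e^{nc}$ on $\mathbb T$.*

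*Proof.* See Appendix B. ∎

To reduce its $\ell_1$ norm, we multiply $P_n$ by a power of $D_N=(1+z+\dots+z^{N-1})/N$. We have $D_N(1)=\|D_N\|_1=1$, $\|D_N\|_E\le1$ and $\|D_N\|_2=N^{-1/2}$. At $z=e^{i\theta}$ with $|\theta|\le\pi$,
$$|D_N|\lesssim(1+N|\theta|)^{-1},\qquad|D_N'|\le N.\tag{3.7}$$
We also use a form of Carlson's inequality [5]. For $\Lambda\ge1$ and real $x$,
$$\|p\|_1\lesssim\Lambda^{1/2}\|p\|_2+\Lambda^{-1/2}\|zp'-xp\|_2.\tag{3.8}$$
This follows from Cauchy–Schwarz and $\sum_j(\Lambda^2+(j-x)^2)^{-1}\lesssim1/\Lambda$. We estimate the norms on the right by Parseval's identity and the next lemma.

**Lemma 3.9.** *Let $a\le\delta$, $kc\ge1$ and $n\le k$. At $z=e^{i\theta}$ with $|\theta|\le\pi$,*
$$|zP_n'-n\gamma P_n|\lesssim\frac{kc}a\Big(1+\frac{\theta^2}{a^2}\Big)e^{kc}.$$

*Proof.* If $|\theta|\ge\delta/4$, then $c\theta^2/a^3\gtrsim1$, and Bernstein's inequality gives the claim.

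Otherwise consider $z=e^\zeta$ with $\zeta$ in the disc
$$|\zeta-i\theta|\le\varrho:=\frac a{4kc(1+\theta^2/a^2)}\le\frac a4.$$
There $|w|=|\tanh(\zeta/2)|\le|\zeta|\le\min(\delta/2,|\theta|+a)$. By (3.4) and Lemma 3.2(i), for $z\notin\Gamma$,
$$|H-\gamma|\le\frac{|H^2-\gamma^2|}\gamma=\frac{\gamma(\tau-\sigma)}{|\sigma-u|}\lesssim\frac ca\cdot\frac{|\sigma+u|\,|w^2+a^2|}{a^2}\lesssim\frac ca\Big(1+\frac{\theta^2}{a^2}\Big).$$
The derivative of $V-\gamma\log|z|$ with respect to $\log|z|$ is $\operatorname{Re}H-\gamma$. Integrating radially from $\mathbb T$ gives $V-\gamma\log|z|\le m+O(1/k)$ on the disc. Hence $|e^{-n\gamma\zeta}P_n(e^\zeta)|\lesssim e^{kc}$ there. Cauchy's estimate at the centre gives the claim. ∎

*Proof of (3.2).* We need $p\in\mathbb R_k[X]$ with $p(1)=1$, $\|p\|_1\lesssim\sqrt{1+t}\,e^t$ and $\|p\|_E\lesssim e^{-k\Phi(t/k)}$. If $t+1\ge kc_*$, the Chebyshev polynomial works by (3.1). Otherwise choose $a$ with $kc=t+1$.

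*Case $a\ge\delta$.* Let $N=\lceil1/c\rceil\le k$ and $p=P_{k-N+1}D_N$. Since $r\lesssim c$,
$$\|p\|_E\lesssim e^{-kr+r/c}\lesssim e^{-k\Phi(t/k)},\qquad\|p\|_1\le\sqrt{k+1}\,\|p\|_2\lesssim\sqrt{k/N}\,e^{kc}\le\sqrt{kc}\,e^{kc}.$$

*Case $a<\delta$.* Let $N=\lceil\delta/(3ar)\rceil\asymp1/a$ and $n=k-3(N-1)$. Lemma 3.2(iii) gives
$$nr\ge kr-\delta/a\ge k\Phi(t/k)>0.$$
Thus $p=P_nD_N^3$ satisfies the required bound on $E$. On $\mathbb T$, Lemma 3.9 and (3.7) give
$$|p|\lesssim\frac{e^{kc}}{(1+|\theta|/a)^3},\qquad|zp'-n\gamma p|\lesssim\frac{kc}a\cdot\frac{e^{kc}}{1+|\theta|/a}.$$
Inequality (3.8) with $\Lambda=kc/a$ yields $\|p\|_1\lesssim\sqrt{kc}\,e^{kc}$. ∎

### 3.5. Behaviour for Fixed $C$

The bound (3.2) requires $C\ge B$. We now treat every fixed $C>1$, however close to $1$.

**Theorem 3.10.** *For each $C>1$ there is $B_C$, depending only on $C$ and $\rho_0$, such that for all $k\ge1$ and $\rho\in[\rho_0,1)$,*
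$$\Big|\log\tilde\rho(C)+\frac{\pi k(1-\rho)}{2\,\mathrm{AGM}(1,\rho)}\Big|\le B_C\,\big(k(1-\rho)\big)^{1/3}.$$

*Proof.* Lemma 3.2(ii) and (iii) give $\Phi(x)-r_0\lesssim\delta^{1/3}x^{2/3}$ for all $x\ge0$. The lower bound on $\tilde\rho(C)$ then follows from Proposition 3.6.

For the upper bound, we may assume that $k\delta$ exceeds a constant depending on $C$ and $\rho_0$. Indeed, in the other case it suffices to use $\tilde\rho(C)\le1$ and $kr_0\lesssim k\delta$.

Choose $a$ with $kc=1$. Then $a<\delta$ and $\delta/a\asymp(k\delta)^{1/3}$. For a constant $M\ge1$ to be fixed, let $N=\lceil M/a\rceil$ and $n=k-3(N-1)$. Since $(N-1)/k\lesssim M(k\delta)^{-2/3}$, we have $n\ge0$ for large $k\delta$.

Put $j=\lfloor n\gamma\rfloor$ and $R=P_n-z^j$. On $\mathbb T$ we have $|R|\lesssim1$, and Lemma 3.9 gives $|zR'-jR|\lesssim a^{-1}(1+\theta^2/a^2)$. As $R(1)=0$, these two bounds imply $|R|\lesssim|\theta|/a$. Therefore $S=RD_N^3$ satisfies
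$$|S|\lesssim\frac1{Na(1+N|\theta|)^2},\qquad|zS'-jS|\lesssim\frac1{a(1+N|\theta|)}.$$
Inequality (3.8) with $\Lambda=N$ gives $\|S\|_1\lesssim1/(Na)\le1/M$.

The polynomial $p=P_nD_N^3=z^jD_N^3+S$ thus has $\|p\|_1\le1+O(1/M)$. We fix $M$ so that this is at most $C$. Finally,
$$\|p\|_E\lesssim e^{-nr_0}\le\exp\big(-kr_0+O(M(k\delta)^{1/3})\big).\qquad\blacksquare$$

The power $1/3$ is optimal for large fixed $C$. This follows from (3.2) with $t=1$ and the estimate $r-r_0\asymp a^2/\delta$.

**Remark 3.11.** We have $r_0>\log(1/\rho)$, because $K(\delta)>\int_0^1(1-\delta^2x^2)^{-1}dx$. The ratio $r_0/\log(1/\rho)$ tends to $\pi/2$ as $\rho\to1$. Since $\tilde\rho(1)=\rho^k$, the limiting factor per iteration jumps at $C=1$. For $\rho=0.9$, it drops from $0.9$ to about $0.8475$.

The bound of [2, Proposition 3.13] misses this jump. It interpolates between two nodes of height at least $\rho^k/2$ and nodes given by the normalized Chebyshev polynomials of $[-\varepsilon,\rho]$, with $0\le\varepsilon\le\rho$. The $\ell_1$ norms of these polynomials grow exponentially in $k$, uniformly in $\varepsilon$, as evaluation at $z=i$ shows. For fixed $C$ and $\rho$, that bound is therefore at least $(\frac12-o(1))\rho^k$.

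## 4. Convergence of CAA on Gradient Steps

Let $f$ be $\mu$-strongly convex, with $L$-Lipschitz gradient and $\eta$-Lipschitz Hessian. Take $F=I-\frac1L\nabla f$ and assume $\rho=1-\mu/L\ge\rho_0$.

**Corollary 4.1.** *For $t\ge0$ and $C=B\sqrt{1+t}\,e^t$, Algorithm 1.1 satisfies*
$$\|\nabla f(x_e)\|\le\Big(Be^{-k\Phi(t/k)}+\frac{3\eta}{L^2}k^2C^2\|\nabla f(x_0)\|\Big)\|\nabla f(x_0)\|.$$
*Conversely, if $1\le C\le B^{-1}\sqrt{1+t}\,e^t$, there are a quadratic $f$ in this class and a nonoptimal $x_0$ such that*
$$\|\nabla f(x_e)\|\ge B^{-1}e^{-k\Phi(t/k)}\|\nabla f(x_0)\|.$$

*Proof.* The Jacobian of $F$ is $\eta/L$-Lipschitz. Combine Theorem 3.3 with Propositions 2.1 and 2.2, taking $f(x)=\frac L2x^T(I-G)x$ for the converse. ∎

The guarded method [2, Algorithm 4.1] restarts from whichever of $x_e$ and $x_k$ has the smaller gradient.

**Corollary 4.2.** *Run the guarded method with a fixed $C>1$, from any point. Its restart points $x^{(i)}$ satisfy*
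$$\limsup_{i\to\infty}\|\nabla f(x^{(i)})\|^{1/i}\le\exp\Big(-\frac\pi2\,\frac{k\mu}L+B_C\Big(\frac{k\mu}L\Big)^{1/3}\Big).$$

*Proof.* Each pass multiplies the gradient norm by at most $\rho^k$, so the perturbation term in Proposition 2.1 tends to zero. Apply Theorem 3.10 and $\mathrm{AGM}(1,\rho)\le1$. ∎

## Conclusion

We determined the trade-off between the weight bound and the worst-case local factor of one pass of CAA, up to constant factors. We have not computed $B$ or $B_C$, so the upper bounds of [2] may remain numerically better for small $k$. The nonlinear perturbation term is unchanged from [2]. Two natural questions are the limiting behaviour of the bounded factor in Corollary 3.4, and the constant in front of the $k^{1/3}$ term in Theorem 3.10.

## References

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, 12 (1965).

[2] M. Barré, A. Taylor and A. d'Aspremont, *Convergence of constrained Anderson acceleration*, arXiv:2010.15482, version of July 2021.

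[3] B. Beckermann and T. Helart, *On the sharpness of the weighted Bernstein–Walsh inequality, with applications to the superlinear convergence of conjugate gradients*, arXiv:1707.07871.

[4] P. Borwein and T. Erdélyi, *Markov–Bernstein type inequalities under Littlewood-type coefficient constraints*, Indag. Math., 11 (2000).

[5] F. Carlson, *Une inégalité*, Ark. Mat. Astr. Fys., 25B (1934).

[6] C. Garner, G. Lerman and T. Zhang, *Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations*, arXiv:2311.02490.

[7] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979).

[8] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, arXiv:2610.30073.

[9] V. A. Prokhorov, E. B. Saff and M. Yattselev, *Ratios of norms for polynomials and connected n-width problems*, arXiv:0804.3748.

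[10] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[11] D. Scieur, A. d'Aspremont and F. Bach, *Regularized nonlinear acceleration*, Advances in Neural Information Processing Systems, 2016.

[12] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[13] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015).

[14] V. Totik, *Weighted Approximation with Varying Weight*, Lecture Notes in Math. 1569, Springer, 1994.

[15] H. Widom, *Extremal polynomials associated with a system of curves in the complex plane*, Adv. Math., 3 (1969).

## Appendix A. Proofs of Lemmas 3.5 and 3.2

**Step 1: boundary values.** The function $H$ is imaginary on both sides of $E$ and real on both sides of $\Gamma$. Hence $H\,dz/z$ is imaginary along both slits. Its singularities at $0$ and $\rho$ are of inverse square root type, and $H$ is bounded near $\Gamma$. So its periods are imaginary, and $V$ is single-valued, continuous, and constant on each slit. At $z=\infty$ we have $u=-\tau$ and $H=1$, so $V-\log|z|$ is harmonic there.

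By (3.4) and $dz/z=-2\,dw/(1-w^2)$, we have $|H\,dz/z|=\psi(w)|dw|$ for $w>0$. Integration from $\rho$ to $1$ gives $V(1)=r$. Integration from $0$ to $-1$ gives $V|_\Gamma=m$.

**Step 2: the rest of the circle.** On the upper half of $\mathbb T\setminus\Gamma$ we have $u=-iy$, with $y\in(0,\infty)$ and $\tan(\theta/2)=ay/\sqrt{1+y^2}$. There
$$H^2=\gamma^2\,\frac{\sigma\tau+y^2-iy(\tau-\sigma)}{\sigma^2+y^2},\qquad d\theta=\frac{2a\tau^2\,dy}{(\tau^2+y^2)\sqrt{1+y^2}}.$$
Since $\operatorname{Re}H^2>0$, we have $\operatorname{Re}H\asymp|H|$. Hence
$$\frac{dV}{d\theta}=-\operatorname{Im}H=-\frac{\operatorname{Im}H^2}{2\operatorname{Re}H}\asymp\frac{(\tau-\sigma)y}{(\sigma^2+y^2)^{3/4}(\tau^2+y^2)^{1/4}}>0.$$
By symmetry, $V\le m$ on $\mathbb T$. Integrating with $y=\tau x$ gives
$$c\asymp a(\tau-\sigma)\int_0^\infty\frac{x\,dx}{(\sigma^2/\tau^2+x^2)^{3/4}(1+x^2)^{5/4}(1+\tau^2x^2)^{1/2}}.$$
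Replacing $\sigma/\tau$ and $\tau$ both by $1$, or both by $0$, bounds the integral between two positive absolute constants. With (3.4), this proves
$$c\asymp a(\tau-\sigma)\asymp\frac{\tau a^3}{\delta^2+a^2}.\tag{A.1}$$

**Step 3: the Riesz measure.** The minimum principle gives $V\ge0$. We read $\nu=\Delta V/(2\pi)$ from the jumps of the normal derivative. The endpoints of the slits carry no mass because $V$ is continuous. On $E$ we get $d\nu=\psi(w)\,dw/\pi$ for $\delta<w<1$.

On $\Gamma$, put $v=|\tan(\theta/2)|$ and $s=|u|=v/\sqrt{v^2-a^2}$. The outer and inner radial derivatives of $V$ are
$$H_+=\gamma\sqrt{\frac{s+\tau}{s+\sigma}},\qquad H_-=\gamma\sqrt{\frac{s-\tau}{s-\sigma}}.$$
Their sum is $\asymp1$, so (3.4) gives
$$2\pi\frac{d\nu}{d\theta}=H_+-H_-\asymp\frac{(\tau-\sigma)s}{s^2-\sigma^2}\asymp\frac{\tau v\sqrt{v^2-a^2}}{v^2+\delta^2}.$$
Thus $V$ is subharmonic. Its behaviour at infinity shows that $\nu$ is a probability measure and that
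$$V(z)=r+\int\log\Big|\frac{z-\zeta}{1-\zeta}\Big|\,d\nu(\zeta),\qquad\text{where}\quad\frac{z-\zeta}{1-\zeta}=\frac{1-w(z)/w(\zeta)}{1+w(z)}.$$
Let $\nu_1$ be the image of $\nu|_E$ under $y=\log w$. Let $\nu_2$ be the image, under $y=\log v^2$, of the restriction of $\nu$ to the upper half of $\Gamma$. Pairing conjugate points gives (3.6).

**Step 4: regularity.** Up to normalization, the densities of $\nu_1$ and $\nu_2$ are comparable to
$$\sqrt{\frac{u(e^y)+\sigma}{u(e^y)+\tau}}\cdot\frac1{\sqrt{(1-\delta^2e^{-2y})(1-e^{2y})}}\qquad\text{and}\qquad\frac{e^{3y/2}}{(e^y+\delta^2)(e^y+1)}\cdot\sqrt{1-a^2e^{-y}}.$$
In each product, the first factor has logarithmic derivative $O(1)$. Let $Y$ be the supporting interval and $\ell(y)=\operatorname{dist}(y,\partial Y)$. On any interval of length at most $2$, the two densities are therefore comparable to constant multiples of $\ell^{-1/2}$ and $\ell^{1/2}$, respectively. For intervals $U\subset U'\subset Y$,
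$$\int_U\ell^{\pm1/2}\asymp|U|\big(\sup_U\ell\big)^{\pm1/2},\qquad\sup_U\ell\le\sup_{U'}\ell\le\frac{3|U'|}{|U|}\sup_U\ell.$$
This gives (3.5). The first moments are finite and $\log(1/\delta)\gtrsim1$, so Lemma 3.5 is proved.

**Step 5: size and limits of $r$.** For $0\le w\le\delta$, we have $\frac\sigma\tau\le\frac{u+\sigma}{u+\tau}\le\min(1,\frac{2\sigma}\tau)$. Also $\int_0^\delta[(\delta^2-w^2)(1-w^2)]^{-1/2}dw=K(\delta)\asymp1$. Hence
$$r^2\asymp\delta\tau\sqrt{\delta^2+a^2},\qquad r\le r_0\sqrt{1+a^2/\delta^2}.\tag{A.2}$$
The same bounds give $r\to r_0$ as $a\to0$, while $c\to0$ by (A.1).

As $a\to\infty$, we have $H\to\sqrt{z/(z-\rho)}$. Dominated convergence in Definition 3.1 gives $r\to r_*$ and $m\to m_*$.

**Step 6: monotonicity and slopes.** Let $a<a'$, and mark objects attached to $a'$ with a prime. Let $\omega$ be the harmonic measure of $\Gamma$ in $\Omega$, seen from $1$. Since $\Gamma'\subset\Gamma$, we have $0<\omega'\le\omega<1$.

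The difference $W=V_{a'}-V_a$ is continuous on $\widehat{\mathbb C}$ and vanishes on $E$. It is harmonic in $\Omega$ and at most $m'-m$ on $\Gamma$. In $\Omega'$ it is superharmonic and not harmonic, and it equals $m'-m$ on $\Gamma'$. Evaluation at $1$ gives
$$\omega'(m'-m)<r'-r\le\omega(m'-m).$$
This forces $m'>m$, and then $r'>r$ and $c'>c$. It also gives
$$\frac{\omega'}{1-\omega'}\le\frac{r'-r}{c'-c}\le\frac\omega{1-\omega}.\tag{A.3}$$
Consecutive chords therefore have nonincreasing slopes. Since $r$ and $c$ are continuous in $a$, the function $\Phi$ is well defined, increasing and concave.

In the $u$-plane, the maximum principle on $D\setminus[\sigma,1]$ bounds $1-\omega$ by the harmonic measure of $[\sigma,1]$ in $\mathbb C\setminus[\sigma,\infty)$, seen from $0$. Thus
$$1-\omega\le\frac2\pi\arctan\sqrt{\frac{1-\sigma}\sigma}\le\frac a{2\delta}.$$
For $a\le\delta$, this gives $\omega/(1-\omega)\ge\delta/a$, and (A.3) yields the last inequality of Lemma 3.2(iii). Its case $x=0$ gives $r-r_0\gtrsim a^2/\delta$. All remaining estimates of Lemma 3.2 follow from (A.1) and (A.2). ∎

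## Appendix B. Proof of Proposition 3.8

**Lemma B.1.** *Let $\nu$ be regular on $Y$, and let $N=\lfloor|\nu|\rfloor$. There are points $y_1,\dots,y_N$ such that:*

*(i) $\sum_jg(y_j)\le\int g\,d\nu$ for every nonnegative convex $g$.*

*(ii) $\sum_j\log|1-e^{x-y_j}|\le\int\log|1-e^{x-y}|\,d\nu(y)+O(1)$ for all $x\in\overline Y$.*

*Proof.* Write $\nu=\nu'+\nu''$, where both terms are nonnegative multiples of $\nu$, with $|\nu'|=N$ and $|\nu''|<1$. If $N\geq1$, split $Y$ into consecutive cells $Y_j$ of $\nu'$-mass $1$, and let $y_j$ be their barycentres. Jensen's inequality gives (i).

For (ii), write $\log|1-e^s|=\max(s,0)-\kappa(s)$, where $\kappa(s)=-\log(1-e^{-|s|})$. The first term is handled by (i). It remains to show
$$\int\kappa(x-y)\,d\nu''\lesssim1,\qquad\sum_je_j\le O(1),\qquad\text{where}\quad e_j=\int_{Y_j}\kappa(x-y)\,d\nu'-\kappa(x-y_j).$$
We use the elementary bounds
$$\kappa(s)\le\log\Big(1+\frac1{|s|}\Big),\quad\kappa(s)-\kappa(s')\le\log\Big(1+\frac{|s-s'|}{|s|}\Big),\quad\kappa''(s)=\frac1{4\sinh^2(s/2)}\le\frac1{s^2}.\tag{B.1}$$

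Let $U\subset Y$ be an interval and $l=\min(1,|U|)$. Let $\nu_U$ be $\nu|_U$ normalized to mass $1$. By (3.5), $\nu_U\{|x-y|<h\}\lesssim(h/l)^{1/2}$ for all $h>0$. Consequently
$$\int\log\Big(1+\frac l{|x-y|}\Big)\,d\nu_U(y)\lesssim1.$$
Taking $U=Y$ bounds the integral against $\nu''$. Taking $U=Y_j$ and using the first two bounds in (B.1) gives $e_j\le O(1)$ for each $j$.

Let $d_j=\operatorname{dist}(x,Y_j)$. If $d_j>0$, Taylor expansion at the barycentre gives $e_j\le|Y_j|^2\kappa''(d_j)$, and we also have $e_j\le\kappa(d_j)$. For $d_j\ge1$ it follows that
$$e_j\lesssim\min(1,|Y_j|)\,e^{-d_j}\lesssim\int_{Y_j}e^{-|x-y|}\,dy.$$
These cells contribute $O(1)$ in total.

Now choose $i$ with $x\in\overline{Y_i}$. Among the cells with $d_j<1$, at most three have $|Y_j|>1$, and at most three have $|j-i|\le1$. These contribute at most $O(1)$.

For any other cell with $d_j<1$, let $U'$ be the convex hull of $x$ and $Y_j$. Then $|U'|\le2$ and $\nu'(U')\ge|j-i|$, and $U'\setminus Y_j$ carries at least half of this mass. By (3.5),
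$$|Y_j|\lesssim|j-i|^{-2/3}|U'|,\qquad d_j\gtrsim|U'|.$$
Hence $e_j\lesssim|j-i|^{-4/3}$, which is summable. ∎

*Proof of Proposition 3.8.* Take $P_0=1$. For $n\ge1$, apply Lemma B.1 to $n\nu_1$ and $n\nu_2$, obtaining points $y_j$ and $y_j'$. Set
$$P_n(z)=(1+w)^{-n}\prod_j(1-we^{-y_j})\prod_j(1+w^2e^{-y_j'}).$$
The products have total degree at most $n$ in $w$, and $(1+w)^{-1}=(1+z)/2$. So $P_n\in\mathbb R_n[X]$ and $P_n(1)=1$.

On $E$, write $w=e^x$ with $x\in[\log\delta,0]$. Apply (ii) to the first product, and (i) to the second with $g(y)=\log(1+e^{2x-y})$.

On $\Gamma\setminus\{-1\}$, write $w^2=-e^x$ with $x\ge\log a^2$. Apply (ii) to the second product, and (i) to the first with $g(y)=\frac12\log(1+e^{x-2y})$.

By (3.6) and continuity, $\log|P_n|\le n(V-r)+O(1)$ on $E\cup\Gamma$. The maximum principle extends this bound to $\Omega$. ∎

## Appendix C. Proof of Proposition 3.7

We apply Cauchy's formula in the domain $D$ of the $u$-plane. Let $\Theta=\exp(k\int_\rho^zH\,dz/z)$, so that $|\Theta|=e^{kV}$. The quotient $p/\Theta$ is bounded and locally analytic in $D$, including at $z=\infty$. A loop around $[\sigma,\tau]$ multiplies it by a unimodular constant.

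**Step 1: a test function.** Regard $H$ as a function of $u$, and define
$$b=\frac{H-\gamma}{H+\gamma},\qquad h_1=\frac{(1-u)\,b(u)}{b(0)},\qquad h_2=\frac{2H}{H+H(0)},\qquad h_3=\frac{16}{(1+\sqrt{1-u})^4}.$$
The function $b$ maps $\widehat{\mathbb C}\setminus[\sigma,\tau]$ conformally onto the unit disc, with $b(\infty)=0$. Thus $h_1$ has no zero in $D$ and has winding number $-1$ around $[\sigma,\tau]$. We can therefore choose $\vartheta\in[1,2)$ such that $\chi p/\Theta$ is single-valued, where $\chi=h_1^\vartheta h_2h_3$. We have $|\chi(0)|=1$.

Since $\operatorname{Re}H\ge0$,
$$|b|\asymp\frac{|H^2-\gamma^2|}{|H|^2+\gamma^2}=\frac{\tau-\sigma}{|\tau-u|+|\sigma-u|},\qquad|h_1|\asymp\frac{\tau|1-u|}{|\tau-u|+|\sigma-u|}.$$
Hence $|h_1|\lesssim1$ on $[\sigma,\tau]$, by (3.4). Also $|h_1|\lesssim\tau$ on $J$ and near $u=\infty$.

Everywhere, $|h_2|\le2$ and $|h_3|\lesssim(1+|u|)^{-2}$. On $[\sigma,\tau]$, where $H$ is imaginary,
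$$|h_2|^2=4\Big(1+\frac\tau\sigma\cdot\frac{u-\sigma}{\tau-u}\Big)^{-1}\le\frac{4\sigma}u.$$
On $J$, with $s=|u|$, we have
$$|b'/b|=|(u-\sigma)(u-\tau)|^{-1/2},\qquad|h_2'/h_2|\le|H'/H|\le\frac1{s-1},\qquad|h_3'/h_3|\le\frac2{|1-u|}.$$
Altogether,
$$|\chi|\lesssim\sqrt{\sigma/u}\ \text{ on }[\sigma,\tau],\qquad|\chi|\lesssim\frac\tau{s^2}\ \text{ and }\ \Big|\frac{\chi'}\chi\Big|\lesssim\frac1{s-1}\ \text{ on }J.\tag{C.1}$$

**Step 2: Cauchy's formula.** The function $\chi p/\Theta$ is bounded and decays at infinity, and its modulus at $u=0$ is $e^{-kr}$. So
$$e^{-kr}=\frac1{2\pi}\Big|\int_{\partial D}\frac{\chi p}\Theta\,\frac{du}u\Big|.$$
By (C.1), the two sides of $[\sigma,\tau]$ contribute $O(\|p\|_E)$.

The two sides of $J$ form four half-lines. By linearity in $p$, it suffices to show that, on each half-line and for every $j$,
$$\Big|\int\frac{\chi z^j}\Theta\,\frac{du}u\Big|\lesssim e^{-km}\min\big(1,(kc)^{-1/2}\big).\tag{C.2}$$
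The bound $O(e^{-km})$ is immediate from (C.1).

**Step 3: cancellation.** On each half-line, $z=e^{\pm i\theta}$ with $\tan(\theta/2)=as/\sqrt{s^2-1}$. Thus
$$q:=\Big|\frac{ds}{d\theta}\Big|=\frac{\sqrt{s^2-1}\,(s^2-\tau^2)}{2a\tau^2}.$$
We have $z^j/\Theta=e^{-km}e^{i\varphi(\theta)}$, where $\varphi$ is real and $\varphi'=\pm(j-kH)$. Independently of $j$,
$$|\varphi''|=\frac{kq\,\gamma(\tau-\sigma)}{2|u-\sigma|^{3/2}|u-\tau|^{1/2}}\gtrsim\frac{kq(\tau-\sigma)}{s^2}.$$

We use van der Corput's lemma [12, Chapter VIII, §1.2]. If $\varphi$ is real and smooth with $|\varphi''|\ge\Lambda>0$ on a compact interval, and $A$ is smooth there, then
$$\Big|\int e^{i\varphi}A\,d\theta\Big|\le8\Lambda^{-1/2}\Big(\sup|A|+\int|A'|\,d\theta\Big).$$

Apply it on each piece $2^l\le s-1\le2^{l+1}$, $l\in\mathbb Z$, with $A=\chi q/s$. On such a piece, $s$ and $q$ vary by bounded factors. By (C.1) and the formula for $q$, the logarithmic derivative of $A$ with respect to $s$ is $O(1/(s-1))$. Hence the supremum and the total variation of $A$ are both $O(\tau q/s^3)$. Apart from the factor $e^{-km}$, the piece contributes at most a constant times
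$$\frac{\tau\sqrt q}{s^2\sqrt{k(\tau-\sigma)}}\lesssim\frac{(s^2-1)^{1/4}}{s\sqrt{ka(\tau-\sigma)}}\lesssim\frac{\min(2^{l/4},2^{-l/2})}{\sqrt{kc}},$$
where the last step uses (A.1). Summing over $l$ proves (C.2), and with it the proposition. ∎
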